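# A Short Proof for the Null Distribution of the Adaptive Interaction Sum of Powered Score Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The aiSPU test of Wu, Xu, Shen and Pan (2020) for high-dimensional generalized linear models rests on a limit theorem with three parts: the sums of powered scores are jointly normal, the maximum score has an extreme value limit, and the two are asymptotically independent. We give a short proof in which a single replacement argument yields all three parts. It needs no blocking, truncation, inclusion–exclusion or moderate deviations. A counterexample shows that the normality claim is false under the published assumptions. We prove it under an explicit Lindeberg condition that is also necessary, and hence in every case where it is true. The other two parts need no such condition.

**Keywords:** Adaptive Test, Asymptotic Independence, Lindeberg Method

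## 1. Introduction

Tests of a high-dimensional parameter often combine sum-type statistics, which detect dense signals, with a maximum, which detects sparse ones. Pan et al. (2014) combined a family of sums of powered scores, and Xu et al. (2016) and Wu et al. (2019) studied the joint null distribution under mixing conditions. Wu et al. (2020), hereafter WXSP, extended the test to generalized linear models (GLMs) with a high-dimensional nuisance parameter, fitted with the truncated Lasso penalty (TLP). Their Theorem 1 is the basis for the asymptotic p-values of the resulting adaptive interaction sum of powered score (aiSPU) test.

The published proof treats its three parts separately and removes the nuisance parameter through a long enumeration of mixed moments. It also has a gap. Normality is obtained from Bernstein's block method, which requires distant coordinates to be nearly independent, while the assumptions restrict only their covariances.

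The proof given here is simpler in two respects. First, we replace the scores by Gaussian vectors one observation at a time. The observations are independent, so dependence among coordinates enters only through the covariance matrix. This gives one formula from which normality, the extreme value limit and independence are all read off. Second, one variance bound, already needed for that formula, replaces the enumeration of moments. The formula also identifies exactly when normality holds.

Section 2 reviews earlier proofs and states the theorem. Section 3 shows why the published statement must be corrected, and Section 4 discusses the scope of the result. The assumptions and all proofs are in the Appendices.

## 2. Methods

### 2.1. Notation and model

The observations $(Y_i,Z_i,X_i)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$, $1\le i\le n$, are independent and identically distributed (IID). Their law may depend on $n$, and $p\to\infty$ as $n\to\infty$. Given the covariates, $Y_i$ has density $\exp\{y\theta_i-b(\theta_i)\}$ with respect to a fixed measure, where $\theta_i=X_i^\top\beta+Z_i^\top\vartheta$. A fixed dispersion parameter can be absorbed by rescaling. We work under $H_0:\beta=0$, with true nuisance parameter $\vartheta^0$, and put

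$$\mu_{0i}=b'(\theta_i),\quad w_i=b''(\theta_i),\quad \epsilon_i=Y_i-\mu_{0i},\quad S_i=\epsilon_iX_i,\quad \Sigma=(\sigma_{jk})=\operatorname{cov}(S_1).$$

We write $|\cdot|$ for the Euclidean norm or the size of a set, $|\cdot|_\infty$ for the maximum norm, $\circ$ for the entrywise product, $\preceq$ for the positive semidefinite order, and $\iota=\sqrt{-1}$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

### 2.2. Related existing proofs

For sum-type statistics, He et al. (2021) and Zhang et al. (2023) proved central limit theorems for the U-statistic analogues, under mixing, moment-structure or cumulant conditions on the coordinates. For the sum of squares, Xu et al. (2014) and Peng and Schick (2018) avoided such structure. Our Lemma 2(c) is close in spirit to the moment conditions of Xu et al. (2014).

Independence from the maximum has been proved for dependent Gaussian coordinates (Feng et al., 2024) and for independent sub-Gaussian coordinates (Chen et al., 2022). Shi (2026) distilled the usual argument into a short general principle: apply Bonferroni's inequalities and, for each finite set of exceedances, find a proxy for the sum that is exactly independent of them. His proxies come from a dependency graph or from Gaussian regression. The assumptions of WXSP provide neither.

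Our tools are classical. We use the decomposition of Hoeffding (1948) and the replacement method of Lindeberg (1922), with a smoothed maximum as in Chatterjee (2005) and Chernozhukov et al. (2013). Deducing independence from a small cross term between two gradients has a Gaussian counterpart in Pimentel (2022) and Tudor (2025). Discarding the few coordinates that are correlated with the sum also appears in Shi (2026, Section 5.2). Part of the nuisance argument uses the effective score of Neyman (1959).

### 2.3. Test statistics

Let $\hat\vartheta$ be the TLP estimator under $H_0$, and put $\hat\mu_{0i}=b'(Z_i^\top\hat\vartheta)$, $U_{ij}=(Y_i-\hat\mu_{0i})X_{ij}$ and $U_j=n^{-1}\sum_iU_{ij}$. The aiSPU test combines

$$L(\gamma)=\sum_{j=1}^pU_j^\gamma\quad(\gamma\in\Gamma'),\qquad L(\infty)=\max_{j\le p}\frac{nU_j^2}{\check\sigma_{jj}}.$$

Here $\Gamma'$ is a fixed finite set of positive integers, and $\check\sigma_{jj}$ is the sample variance of $U_{1j},\dots,U_{nj}$ (see Remark 3).

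Let $L(\gamma,\mu_0)$ be $L(\gamma)$ with $S_{ij}$ in place of $U_{ij}$. As in Section 2.4 of WXSP, $\psi(\gamma)$ and $\omega^2(\gamma)$ denote its exact mean and variance. Let $\mathbf R_n=(\rho_{st})$ be the correlation matrix of these statistics. We assume $\mathbf R_n\to\mathbf R$, as any statement of a normal limit presupposes; otherwise one passes to subsequences. Set

$$T=\big[\{L(\gamma)-\psi(\gamma)\}/\omega(\gamma)\big]_{\gamma\in\Gamma'}.$$

### 2.4. Asymptotic null distribution

The leading contribution that one observation makes to $T$ on its own is

$$\ell(\gamma)=\begin{cases}\dfrac{\gamma!!}{n^{(\gamma+1)/2}\,\omega(\gamma)}\displaystyle\sum_j\sigma_{jj}^{(\gamma-1)/2}S_{1j},&\gamma\text{ odd},\\[3ex]\dfrac{\gamma\,(\gamma-1)!!}{2n^{\gamma/2+1}\,\omega(\gamma)}\displaystyle\sum_j\sigma_{jj}^{\gamma/2-1}(S_{1j}^2-\sigma_{jj}),&\gamma\text{ even}.\end{cases}$$

Lindeberg's condition for this contribution is

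$$nE\big[\ell(\gamma)^2\,1\{|\ell(\gamma)|>\varepsilon\}\big]\to0\quad\text{for every }\varepsilon>0.\tag{L}$$

The next theorem shows that failure of (L) is the only obstacle to normality.

**Theorem 1.** *Assume $H_0$ and C1–C7 of Appendix A. Let $a_p=2\log p-\log\log p$ and $\Lambda(x)=\exp(-\pi^{-1/2}e^{-x/2})$.*

*(i) $T$ converges weakly to $N(0,\mathbf R)$ if and only if (L) holds for every $\gamma\in\Gamma'$.*

*(ii) $\Pr\{L(\infty)-a_p\le x\}\to\Lambda(x)$ for every real $x$.*

*(iii) The pair $(T,L(\infty)-a_p)$ is tight, and its two components are independent in every subsequential weak limit. In particular, under (L) it converges weakly to the product of $N(0,\mathbf R)$ and $\Lambda$.*

Condition (L) is automatic in many settings.

**Proposition 1.** *Under C1–C7, condition (L) holds in each of the following cases:*

*(a) $\gamma$ is even and $p\log^2n=o(n^2)$;*

*(b) $\gamma$ is odd and $p\log n=o(n)$;*

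*(c) $\gamma$ is odd and $\sup_{|a|=1}E|a^\top S_1|^3=o(\sqrt n)$;*

*(d) $(S_{1j})_{j\le p}$ is $\alpha$-mixing at a geometric rate, uniformly in $n$.*

**Remark 1** *Theorem 1 of WXSP asserts normality without (L), which Section 3.1 disproves. Since (L) is necessary, no weaker added condition can repair it. Case (a) includes $p=O(n^{2-\eta})$, the range described in their Remark S1. Case (d) includes the mixing setting for which the block method is designed.*

**Remark 2** *The idea of the proof is as follows. When $p=o(n^2)$, a sum of powered scores is essentially an IID sum plus a martingale. The martingale spreads its weight over all $p$ coordinates, whereas the gradient of a smoothed maximum has total weight $O(\log^2p)$. Their cross term in a Taylor expansion is therefore negligible. The same holds for the IID sum once $o(p)$ coordinates are left out of the maximum.*

**Remark 3** *WXSP introduce $\check\sigma_{jj}$ as the unknown $\operatorname{var}(U_{1j})$, and their proof takes consistency of the denominators for granted. Our proof applies to any denominators with*

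$$\max_j|\check\sigma_{jj}-\sigma_{jj}|=o_p(1/\log p),\tag{1}$$

*and we derive (1) for the sample variances. By Hölder's inequality, (1) also holds for $\operatorname{var}(U_{1j})$ if $E(\hat\mu_{01}-\mu_{01})^4=o(\log^{-4}p)$. We do not claim that C1–C7 imply this last bound.*

## 3. Examples

### 3.1. Normality can fail under C1–C7

Let $q=n$, and let $Z_i$ consist of an intercept and $q-1$ independent random signs. Let $Y_i$ follow the logistic model with $\vartheta^0=(1,0,\dots,0)^\top$. Take $p$ to be a power of two of order $n^{3/2}$. Independently of $(Y_i,Z_i)$, let $X_i$ be a uniformly chosen row of the $p\times p$ Sylvester–Hadamard matrix, multiplied by an independent random sign.

Then $X_i$ is symmetric with entries $\pm1$, and $EX_iX_i^\top=I$. Hence $\Sigma$ is a fixed multiple of $I$, and C1–C4 and C6 hold with $P_0$ empty. Condition C5 holds because $q_0=1$ and $C_{\min}$ is a positive constant. Thresholding $\vartheta$ at $\tau$ changes each log probability by at most $q\tau$, which gives the inequality in C7 with $d_1=d_2=1$ and $d_3=1/2$. The entropy bound holds because the densities in a one-covariate model are functions on at most four points.

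All rows of the Hadamard matrix but one sum to zero. So with probability at least $1-n/p\to1$,

$$L(1)=\frac1n\sum_i(Y_i-\hat\mu_{0i})\sum_jX_{ij}=0=\psi(1).$$

The standardized statistic thus tends to zero, whichever estimator $\hat\vartheta$ is used.

### 3.2. The exact variance matters

Appendix B of WXSP approximates $\omega^2(\gamma)$ by its value for Gaussian scores. Consider the linear model with $\epsilon_i\sim N(0,1)$, and with $X_i\sim N(0,I)$ independent of $(Y_i,Z_i)$. Then

$$n^2\omega^2(2)=2p(1-n^{-1})+n^{-1}\operatorname{var}(|S_1|^2)=2p+(2p^2+4p)/n,$$

while the approximation gives $2p$. The two are asymptotically equivalent only if $p=o(n)$. Proposition 2 in Appendix B gives the missing term in general.

## 4. Discussion

Theorem 1 needs neither mixing nor a factor structure for the coordinates. The second half of C4 is never used, and the vanishing third moments in C2 are used only in Proposition 2. The penalty enters only through the oracle property (2), which we take from Shen et al. (2012), as WXSP do. Any estimator with that property can be substituted. We have not treated tuning by cross-validation, estimation of $\psi$ and $\omega$, or behavior under alternatives.

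## Appendix A. Assumptions

Let $A_0$ be the support of $\vartheta^0$, of size $q_0\ge1$. Let $\tilde Z_i$ be the corresponding subvector of $Z_i$, and $\tilde{\mathbb Z}$ the matrix with rows $\tilde Z_i^\top$. Put $\mathbb W=\operatorname{diag}(w_i)$ and $\mathcal I=\tilde{\mathbb Z}^\top\mathbb W\tilde{\mathbb Z}$. The oracle estimator $\hat\vartheta^o$ maximizes the null likelihood over vectors supported on $A_0$, and $h$ denotes Hellinger distance. The following are the assumptions of WXSP.

**C1.** $B^{-1}I\preceq\Sigma\preceq BI$, and $|\sigma_{jk}|\le r_0\sqrt{\sigma_{jj}\sigma_{kk}}$ for $j\ne k$, with constants $B$ and $r_0<1$.

**C2.** $ES_{1j}^3=0$ and $E\exp(cS_{1j}^2)\le C$ for all $j$.

**C3.** The entries of $\tilde Z_1$ are uniformly bounded. There is a set $P_0$ of size $O(p^{\eta_1})$ such that $E(X_{1j}\mid\tilde Z_1)=0$ for $j\notin P_0$.

**C4.** $\sum_{j,k}|\sigma_{jk}|=O(p)$ and $\sum_{j,k\notin P_0}|E(X_{1j}X_{1k}\mid\tilde Z_1)|=O(p)$.

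**C5.** $pq_0^4=o(n^2)$, $q_0=O(n^{\eta_2})$ and $q\le\exp(nC_{\min}/d_0)$. Here $C_{\min}$ is the infimum of $-\log\{1-h^2(\vartheta,\vartheta^0)\}/\max(|A_0\setminus A|,1)$ over $\vartheta$ supported on sets $A\ne A_0$ with $|A|\le q_0$.

**C6.** $c\le w_i\le C$, and $\mathcal I\succeq cnI$ with probability tending to one.

**C7.** Let $\vartheta_{\tau^+}$ be $\vartheta$ with its entries of modulus below $\tau$ set to zero. For positive constants $d_1>d_3$ and $d_2$,

$$-\log\{1-h^2(\vartheta,\vartheta^0)\}\ge-d_1\log\{1-h^2(\vartheta_{\tau^+},\vartheta^0)\}-d_3q\tau^{d_2}.$$

For $|A|\le q_0$ and $\varepsilon/16<t<\varepsilon\le1$, the densities of model $A$ within distance $2\varepsilon$ of the truth have bracketing Hellinger $t$-entropy at most $C(\log q)^2|A|\log(2\varepsilon/t)$.

**Remark S1** *We fix three conventions that WXSP leave implicit, and regard them as part of the assumptions.*

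*First, they require $\eta_1$ and $\eta_2$ to be small. Any $\eta_1<1/2$ and $\eta_2<1/4$ suffice here.*

*Second, their Taylor expansion of the fitted means requires a smooth model. We take $b'''$ to be uniformly bounded within a fixed distance of the true $\theta_i$. Under C6 this is automatic for the normal, binomial, Poisson and gamma families.*

*Third, the TLP estimator is tuned as in Theorem 2 of Shen et al. (2012). By that result, under C7, a global likelihood maximizer subject to $\sum_j\min(|\vartheta_j|/\tau,1)\le q_0$, with $\tau$ sufficiently small, satisfies*

$$\Pr(\hat\vartheta\ne\hat\vartheta^o)\le\exp\{-cnC_{\min}+2\log(q+1)+3\}.$$

*Condition C5 is understood with $d_0>2/c$ and $nC_{\min}\to\infty$, so that*

$$\Pr(\hat\vartheta=\hat\vartheta^o)\to1.\tag{2}$$

*This is our only use of C7 and of the bound on $q$.*

## Appendix B. Checking (L) and calculating the moments

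This appendix uses Lemma 1 of Appendix C and is not needed for Theorem 1.

**Proof of Proposition 1.** Lemma 1 gives $n^\gamma\omega^2(\gamma)\ge cp$. Put $H=|S_1|^2/p$. By C2 and Jensen's inequality, $Ee^{cH}\le C$. Also $|\ell(\gamma)|\le C\sqrt p\,(1+H)/n$ for even $\gamma$, and $|\ell(\gamma)|\le C\sqrt{pH/n}$ for odd $\gamma$. In cases (a) and (b), therefore, $E\ell(\gamma)^4=O(1)$ and $\Pr\{|\ell(\gamma)|>\varepsilon\}=O(n^{-4})$. The Cauchy–Schwarz inequality gives (L).

In case (c), $\ell(\gamma)=n^{-1/2}a^\top S_1$ with $|a|\le C$, so $nE|\ell(\gamma)|^3\to0$.

For (d), a sum of $p$ centered, geometrically $\alpha$-mixing variables with bounded eighth moments has fourth moment $O(p^2)$ (Doukhan, 1994, Section 1.4). Hence $nE\ell(\gamma)^4=O(1/n)$. ■

**Proposition 2.** *Assume C1–C7 and let $G\sim N(0,\Sigma)$. Then $\psi(\gamma)=n^{-\gamma/2}\sum_jEG_j^\gamma+o\{\omega(\gamma)\}$, and*

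$$\rho_{st}=\frac{\operatorname{cov}(\sum_jG_j^s,\sum_jG_j^t)}{n^{(s+t)/2}\,\omega(s)\,\omega(t)}+1\{st\text{ even}\}\,nE[\ell(s)\ell(t)]+o(1).$$

**Proof.** By C2, the cumulants of $n^{-1/2}\sum_iS_{ij}$ differ from those of $G_j$ by $O(1/n)$. So the error in $n^{\gamma/2}\psi(\gamma)$ is $O(p/n)=o(\sqrt p)$.

Let $c^s_{aj}$ and $Q_s$ be the quantities in (3) for $f(y)=y^s$. Put $\kappa_a=\sum_{j,k}c^s_{aj}c^t_{ak}\sigma_{jk}^a$, which is $O(p)$. Then $\operatorname{cov}(Q_s,Q_t)=\sum_{a\ge2}\binom nan^{-a}\kappa_a$. The Gaussian covariance is $\sum_{a\ge1}\kappa_a/a!$, by the Hermite expansion. The terms with $a\ge2$ agree up to $O(p/n)$. After normalization, $\kappa_1$ equals $nE[\ell(s)\ell(t)]$ if $s$ and $t$ are both odd, and vanishes otherwise. Lemma 1 now gives the formula. ■

Thus the Gaussian formulas of WXSP are valid exactly when $nE\ell(\gamma)^2\to0$ for every even $\gamma\in\Gamma'$. This holds if $p=o(n)$, and in case (d) of Proposition 1.

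## Appendix C. Proof of Theorem 1

We use five standard facts.

* **Schur's product theorem.** Entrywise products of positive semidefinite matrices are positive semidefinite. So for $K\succeq0$, the bound $\Sigma\preceq BI$ gives $\Sigma\circ K\preceq B\operatorname{diag}(K)$, and $\Sigma\succeq B^{-1}I$ gives $\Sigma\circ K\succeq B^{-1}\operatorname{diag}(K)$.
* **Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). For martingale differences $N_l$ and $r\ge2$,
$$E\Big|\sum_lN_l\Big|^r\le C_rE\Big\{\sum_lE(N_l^2\mid\mathcal F_{l-1})\Big\}^{r/2}+C_r\sum_lE|N_l|^r.$$
* **The Efron–Stein inequality** (Efron and Stein, 1981). If $H$ is a function of independent variables and $H_l$ does not depend on the $l$th one, then $\operatorname{var}H\le\sum_lE(H-H_l)^2$.
* **The normal comparison inequality** (Leadbetter et al., 1983, Lemma 11.1.2). For jointly Gaussian standard variables $N_1,\dots,N_k$ with correlations $|r_{jl}|\le r_0<1$,
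$$\Big|\Pr(\max_j|N_j|\le u)-\Pr(|N_1|\le u)^k\Big|\le C_{r_0}\,e^{-u^2/(1+r_0)}\sum_{j<l}|r_{jl}|.$$
* **The Lindeberg–Feller theorem.** Let $\ell=\ell_n$ be centered with $nE\ell^2=O(1)$. It satisfies the condition in (L) if and only if $(Ee^{\iota t\ell})^n-\exp(-t^2nE\ell^2/2)\to0$ for all real $t$.

Write

$$\xi_i=S_i/\sqrt n,\qquad W=\sum_i\xi_i,\qquad \hat W_j=\sqrt n\,U_j,\qquad G\sim N(0,\Sigma).$$

A family of random variables has *bounded moments* if, for each $r$, its $L^r$ norms are bounded uniformly in $n$ and in all indices. The maximum modulus of $N$ such variables has $L^r$ norm $O(N^{1/r})$. It is therefore $O_p(n^\varepsilon)$ for every $\varepsilon>0$ when $N$ is polynomial in $n$.

The $S_{ij}$ have bounded moments by C2. So do the $X_{ij}$, because $E(|\epsilon_i|^r\mid X_i,Z_i)\ge w_i^{r/2}\ge c$ for $r\ge2$. By Rosenthal's inequality, the property passes to $n^{-1/2}$ times a sum of at most $n$ martingale differences that have it. By induction on $a$, it holds for $\sum_{i_1<\dots<i_a}\xi_{i_1j}\cdots\xi_{i_aj}$, with the indices restricted to any subset of $\{1,\dots,n\}$.

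### C.1. An IID sum and a martingale

For a polynomial $f$, define $c_{aj}=Ef^{(a)}(G_j)$ and

$$\ell_i=\sum_j\Big\{c_{1j}\xi_{ij}+\frac{c_{2j}}2\Big(\xi_{ij}^2-\frac{\sigma_{jj}}n\Big)\Big\},\qquad Q=\sum_{a\ge2}\sum_jc_{aj}\sum_{i_1<\dots<i_a}\xi_{i_1j}\cdots\xi_{i_aj}.\tag{3}$$

These are linear in $f$, and $Q$ is uncorrelated with each $\ell_i$.

**Lemma 1.** *Let $S_i$ be any IID centered vectors whose coordinates have bounded moments, with $\Sigma\preceq BI$ and $p=o(n^2)$. For a fixed polynomial $f$,*

$$\operatorname{var}\Big\{\sum_jf(W_j)-\sum_i\ell_i-Q\Big\}=o(p),\qquad\operatorname{var}\sum_jf(W_j)=O(p+p^2/n).$$

*If also $\Sigma\succeq B^{-1}I$, then $\operatorname{var}\sum_jW_j^\gamma\ge cp$ for $n\ge\gamma$.*

**Proof.** The Hoeffding component of $f(W_j)$ indexed by $i_1<\dots<i_a$ is obtained by centering in each of these observations and averaging over the others. Taylor's formula in $\xi_{i_1j},\dots,\xi_{i_aj}$ then shows that $\sum_j\{f(W_j)-Ef(W_j)\}$ is the sum of the terms

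$$H_r=\sum_{i_1<\dots<i_a}\sum_j\tilde c_{rj}\prod_{m=1}^a\frac{\xi_{i_mj}^{r_m}-E\xi_{i_mj}^{r_m}}{r_m!},\qquad\tilde c_{rj}=Ef^{(k)}\Big(\sum_{i>a}\xi_{ij}\Big).$$

Here $r=(r_1,\dots,r_a)$ runs over the finitely many tuples of positive integers with $k=\sum_mr_m\le\deg f$. Let $\Sigma_s$ be the covariance matrix of $(S_{1j}^s)_j$. By orthogonality,

$$\operatorname{var}H_r=\binom na\frac{\tilde c_r^\top(\Sigma_{r_1}\circ\dots\circ\Sigma_{r_a})\,\tilde c_r}{n^k\prod_m(r_m!)^2}.$$

This is always $O(p^2n^{a-k})$. By Schur's theorem it is $O(pn^{a-k})$ if some $r_m=1$. Hence it is $o(p)$ except for $r=(1,\dots,1)$, where it is $O(p)$, and $r=(2)$, where it is $O(p^2/n)$.

Comparing cumulants gives $\tilde c_{rj}=c_{kj}+O(n^{-1/2})$. Replacing $\tilde c_{rj}$ by $c_{kj}$ in the exceptional terms produces (3), with an error of variance $O(p/n+p^2/n^2)=o(p)$.

For $f(y)=y^\gamma$, the component of order $a=\gamma$ is orthogonal to all others. Its variance is $(\gamma!)^2\binom n\gamma n^{-\gamma}\sum_{j,l}\sigma_{jl}^\gamma\ge cp$, again by Schur's theorem. ■

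Grouping the terms of $Q$ by their largest index gives a martingale:

$$Q=\sum_iD_i,\qquad D_i=v_i^\top\xi_i,\qquad v_{ij}=\sum_{a\ge2}c_{aj}\sum_{i_1<\dots<i_{a-1}<i}\xi_{i_1j}\cdots\xi_{i_{a-1}j}.$$

In the next two lemmas, $f$ may depend on $n$. It has bounded degree and coefficients $O(p^{-1/2})$, so the variables $\sqrt p\,v_{ij}$ have bounded moments.

**Lemma 2.** *Uniformly in $i$: (a) $Ev_iv_i^\top\preceq Cp^{-1}I$; (b) $\operatorname{var}(v_i^\top\Sigma v_i)=o(1)$; (c) $E|D_i|^3=o(1/n)$.*

**Proof.** (a) We have $Ev_{ij}v_{ik}=\sum_{a\ge2}\binom{i-1}{a-1}n^{1-a}c_{aj}c_{ak}\sigma_{jk}^{a-1}$. Apply Schur's theorem.

(b) For $l<i$, write $v_i=\bar v+u\circ\xi_l$, where $\bar v$ and $u$ do not involve $\xi_l$. The coordinates of $\sqrt p\,\bar v$ and $\sqrt p\,u$ have bounded moments. The difference

$$v_i^\top\Sigma v_i-\bar v^\top\Sigma\bar v=2(u\circ\Sigma\bar v)^\top\xi_l+(u\circ\xi_l)^\top\Sigma(u\circ\xi_l)$$

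has second moment at most $Cn^{-1}E(|u|_\infty^2|\bar v|^2)+Cn^{-2}\le Cn^{-1}(p^{-1/2}+n^{-1})$. Apply the Efron–Stein inequality.

(c) Grouping by the largest index again, write $v_i=\sum_{l<i}u_l\circ\xi_l$. Here $u_l$ depends only on $\xi_1,\dots,\xi_{l-1}$, and the coordinates of $\sqrt p\,u_l$ have bounded moments. Then

$$nD_i=\sum_{l<i}N_l,\qquad N_l=\sum_ju_{lj}S_{lj}S_{ij}.$$

The $N_l$ are martingale differences for $\mathcal F_l=\sigma(S_i,S_1,\dots,S_l)$. Their conditional variances are at most $B|u_l\circ S_i|^2$, which has bounded moments. By Cauchy–Schwarz,

$$|N_l|^3\le\sqrt p\,N_l^2\big(|u_l\circ S_i|^2+|S_l|^2/p\big).$$

Integrate out $S_l$ in the first term and $S_i$ in the second. This gives

$$E|N_l|^3\le B\sqrt p\,E\big(|u_l\circ S_i|^4+|u_l\circ S_l|^2|S_l|^2/p\big)\le C\sqrt p.$$

Rosenthal's inequality yields $nE|D_i|^3\le C(n^{-1/2}+\sqrt p/n)\to0$. ■

### C.2. The replacement argument

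For $J\subset\{1,\dots,p\}$, put $M_J(z)=\max_{j\in J}z_j^2/\sigma_{jj}$. Write $M$ when $J$ is the full set.

**Lemma 3.** *Suppose $nE\ell_1^2=O(1)$. Put $F=\sum_i\ell_i+Q$ and $\varphi=Ee^{\iota\ell_1}$. For each real $x$,*

$$E\big[e^{\iota F}1\{M(W)-a_p\le x\}\big]=\varphi^ne^{-\operatorname{var}(Q)/2}\Lambda(x)+o(1).$$

*Moreover, $M(W)-M_J(W)=o_p(1)$ for any nonrandom $J$ with $|J|/p\to1$.*

**Proof.** *Step 1: smoothing.* Let $|J|/p\to1$, $u_p=\sqrt{a_p+x}$ and $\lambda=2\log^2p$. Define

$$\chi(z)=e^{-\Psi(z)},\qquad\Psi(z)=\sum_{j\in J}\sum_\pm\exp\{\lambda(\pm z_j/\sqrt{\sigma_{jj}}-u_p)\}.$$

The $k$th derivative of $\Psi$ in a direction $y$ is bounded by $(C\lambda|y|_\infty)^k\Psi$, and $\Psi^ke^{-\Psi}$ is bounded. Hence

$$|\partial_y^k\chi|\le C(\lambda|y|_\infty)^k,\qquad k=1,2,3.\tag{4}$$

A fixed change in $x$ moves $u_p$ by more than $1/\log p$ for large $p$, and $e^{\lambda/\log p}=p^2$. So for fixed $x_1<x<x_2$ and large $p$,

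$$1\{M_J-a_p\le x_1\}-2/p\le\chi\le1\{M_J-a_p\le x_2\}+2/p.\tag{5}$$

For standard normal $N$, Mills' ratio gives $\Pr(|N|\le u_p)^{|J|}\to\Lambda(x)$. By C1 and C4, the normal comparison error for $M_J(G)$ is at most $Cpe^{-u_p^2/(1+r_0)}\to0$. Thus $M_J(G)-a_p$ converges weakly to $\Lambda$, and (5) gives $E\chi(G)\to\Lambda(x)$.

*Step 2: replacement.* Let $m=nE[(e^{\iota\ell_1}-\varphi)\xi_1]\in\mathbb C^p$. Since $E|e^{\iota\ell_1}-\varphi|^2\le E\ell_1^2\le C/n$, Cauchy–Schwarz gives $|a^\top m|\le C$ for all real unit vectors $a$. Hence $|m|\le C$. Choose

$$J=\Big\{j:\ \sum_k|\sigma_{jk}|\le p^{1/4},\ \ |m_j|\le p^{-1/4}\Big\}.$$

By C4, this omits only $O(p^{3/4})$ indices. Take IID $\zeta_i\sim N(0,\Sigma/n)$, independent of the data, and set

$$\mathcal E_i=E\Big[\exp\Big\{\iota\sum_{l\le i}(\ell_l+D_l)\Big\}\,\chi\Big(\sum_{l\le i}\xi_l+\sum_{l>i}\zeta_l\Big)\Big].$$

Then $\mathcal E_0=E\chi(G)$ and $\mathcal E_n=E[e^{\iota F}\chi(W)]$.

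Fix $i$, and let $E_*$ integrate over $\xi_i$ and $\zeta_i$ only. Put

$$z=\sum_{l<i}\xi_l+\sum_{l>i}\zeta_l,\qquad K=e^{\iota D_i}\chi(z+\xi_i),\qquad\Delta=|D_i|+\lambda|\xi_i|_\infty+\lambda|\zeta_i|_\infty.$$

We have $E\Delta^3=o(1/n)$, by Lemma 2(c) and the bound $E(|\xi_i|_\infty^3+|\zeta_i|_\infty^3)\le Cp^{1/8}n^{-3/2}$.

Expand $K$ in $\xi_i$ and $\chi(z+\zeta_i)$ in $\zeta_i$, both to second order. The two vectors have the same mean and covariance, so (4) gives

$$E_*K=E_*\chi(z+\zeta_i)-\frac{v_i^\top\Sigma v_i}{2n}\chi(z)+\frac\iota n\nabla\chi(z)^\top\Sigma v_i+O(E_*\Delta^3).\tag{6}$$

The first-order expansion of $K$ has remainder at most $C\min(\Delta,\Delta^2)\le C\Delta^{3/2}$. By Cauchy–Schwarz,

$$E_*[(e^{\iota\ell_i}-\varphi)K]=\frac\iota n\chi(z)\,v_i^\top m+\frac1n\nabla\chi(z)^\top m+O\{(E_*\Delta^3/n)^{1/2}\}.\tag{7}$$

The gradient of $\chi$ is supported on $J$, and its entries have absolute sum at most $C\lambda$. With Lemma 2(a), this bounds the three cross terms:

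$$E|\nabla\chi^\top\Sigma v_i|\le C\lambda p^{1/4}E|v_i|_\infty\le C\lambda p^{-1/8},\qquad E|v_i^\top m|\le Cp^{-1/2},\qquad|\nabla\chi^\top m|\le C\lambda p^{-1/4}.$$

All three tend to zero. By Lemma 2(b), we may replace $v_i^\top\Sigma v_i/n$ in (6) by its mean $ED_i^2=O(1/n)$. In the same term we may replace $\chi(z)$ by $E_*\chi(z+\zeta_i)$, since $E\Delta\to0$. Each change costs $o(1/n)$ in $L^1$.

Add $\varphi$ times (6) to (7), multiply by $\exp\{\iota\sum_{l<i}(\ell_l+D_l)\}$, and take expectations. Uniformly in $i$,

$$\mathcal E_i=\varphi\,(1-ED_i^2/2)\,\mathcal E_{i-1}+o(1/n).$$

The multipliers have modulus at most one for large $n$, and $\sum_iED_i^2=\operatorname{var}Q$. Iterating,

$$E[e^{\iota F}\chi(W)]=\varphi^ne^{-\operatorname{var}(Q)/2}\Lambda(x)+o(1).\tag{8}$$

*Step 3: removing the smoothing.* When $f=0$ there are no cross terms, so (8) holds for every $J$ with $|J|/p\to1$. By (5), $M_J(W)-a_p$ converges weakly to $\Lambda$ for every such $J$, including the full set. The ordered variables $M_J(W)-a_p\le M(W)-a_p$ have the same limit law, so their difference is $o_p(1)$. Now (5) and the continuity of $\Lambda$ give

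$$E\big|\chi(W)-1\{M(W)-a_p\le x\}\big|\to0.$$

Substitute this into (8). ■

### C.3. The effect of estimating the nuisance parameter

**Lemma 4.** *For each fixed $\gamma$, $\sum_j(\hat W_j^\gamma-W_j^\gamma)=o_p(\sqrt p)$. Also $L(\infty)=M(W)+o_p(1)$.*

**Proof.** By (2), we may take $\hat\vartheta=\hat\vartheta^o$. Let $\delta\in\mathbb R^{q_0}$ be its estimation error.

*Step 1: the fitted means.* Fix $K>0$. On the ellipsoid $t^\top\mathcal It=K^2q_0$, C3 and C6 give $\max_i|\tilde Z_i^\top t|\le CKq_0/\sqrt n\to0$. So the change in log likelihood from $\vartheta^0$ to $\vartheta^0+t$ is at most

$$K\sqrt{q_0}\,|\mathcal I^{-1/2}\tilde{\mathbb Z}^\top\epsilon|-K^2q_0/4.$$

Since $E(|\mathcal I^{-1/2}\tilde{\mathbb Z}^\top\epsilon|^2\mid\tilde{\mathbb Z})=q_0$, this is negative with probability at least $1-16/K^2-o(1)$. Concavity then places $\delta$ inside the ellipsoid. By Taylor's formula,

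$$\hat\mu_{0i}-\mu_{0i}=w_i\tilde Z_i^\top\delta+e_i,\qquad|\delta|=O_p(\sqrt{q_0/n}),\qquad|e|_\infty=O_p(q_0^2/n).\tag{9}$$

As $\eta_2<1/4$, we have $|e|\le\sqrt n\,|e|_\infty=O_p(n^{-c})$.

*Step 2: coordinates outside $P_0$.* In this step, all sums and maxima are over $j\notin P_0$. By (9),

$$W_j-\hat W_j=V_j^\top\delta+R_j,\qquad V_j=\frac1{\sqrt n}\sum_iw_iX_{ij}\tilde Z_i,\qquad R_j=\frac1{\sqrt n}\sum_ie_iX_{ij}.$$

The summands of $V_j$ are centered by C3, so its coordinates $V_{jk}$ have bounded moments. Consequently,

$$\max_j|W_j-\hat W_j|\le|\delta|\max_j|V_j|+\sqrt n\,|e|_\infty\max_{i,j}|X_{ij}|=O_p(n^{-c}).\tag{10}$$

Under $H_0$, $X_i$ and $Y_i$ are independent given $\tilde Z_i$. So given $(Y,\tilde{\mathbb Z})$, the $e_i$ are fixed, while the $X_{ij}$ are centered and independent over $i$. Hence

$$E\Big(\sum_jR_j^2\ \Big|\ Y,\tilde{\mathbb Z}\Big)\le|e|_\infty^2\,O_p(p)=O_p(pq_0^4/n^2),$$

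and $\sum_jR_j^2=o_p(1)$ by C5.

Let $f(y)=y^\gamma$. By (10) and Taylor's formula, with probability tending to one,

$$\Big|\sum_j\{f(\hat W_j)-f(W_j)\}\Big|\le|\delta|\Big|\sum_jf'(W_j)V_j\Big|+\Big|\sum_jf'(W_j)R_j\Big|+C\sum_j(1+|W_j|^\gamma)\big(|V_j|^2|\delta|^2+R_j^2\big).$$

The second term is $o_p(\sqrt p)$ by Cauchy–Schwarz. The third is $O_p(pq_0^2/n)+o_p(\sqrt p)=o_p(\sqrt p)$, using C5 and $\max_j|W_j|^\gamma=O_p(\sqrt p)$.

For the first term, fix $k\le q_0$. The sum $\sum_jf'(W_j)V_{jk}$ is the derivative at zero of the polynomial $t\mapsto\sum_jf(W_j+tV_{jk})$. It is therefore a fixed linear combination of the values of this polynomial at $t=0,\dots,\gamma$. For these $t$, the vectors $(\epsilon_i+tw_i\tilde Z_{ik})X_i$ have coordinates with bounded moments, and

$$E\big[(\epsilon_i+tw_i\tilde Z_{ik})^2X_iX_i^\top\big]\preceq CE[w_iX_iX_i^\top]=C\Sigma.$$

Their coordinates outside $P_0$ are centered, so Lemma 1 applies to them. It gives $\operatorname{var}\sum_jf'(W_j)V_{jk}=O(p+p^2/n)$.

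To bound the mean, let $y_i=n^{-1/2}w_iX_{ij}\tilde Z_{ik}$. Then $Ey_i=E\xi_{ij}y_i=0$. Expanding $f'$ about $W_j-\xi_{ij}$ gives $Ef'(W_j)y_i=O(n^{-3/2})$, so $E\sum_jf'(W_j)V_{jk}=O(p/\sqrt n)$. Both bounds are uniform in $k$. The first term is thus

$$O_p\Big\{\sqrt{q_0/n}\,\sqrt{q_0(p+p^2/n)}\Big\}=\sqrt p\;O_p\big(q_0/\sqrt n+q_0\sqrt p/n\big)=o_p(\sqrt p).$$

*Step 3: coordinates in $P_0$.* Let $X_{\cdot j}=(X_{1j},\dots,X_{nj})^\top$. Its weighted least squares residual is $X_j^*=X_{\cdot j}-\tilde{\mathbb Z}\alpha_j$, where $\alpha_j=\mathcal I^{-1}\tilde{\mathbb Z}^\top\mathbb WX_{\cdot j}$. Uniformly in $j$,

$$X_j^{*\top}\mathbb WX_j^*+\alpha_j^\top\mathcal I\alpha_j=\sum_iw_iX_{ij}^2=n\{\sigma_{jj}+O_p(n^{-c})\}.\tag{11}$$

So $\max_j|X_j^*|=O_p(\sqrt n)$ and $\max_j|\alpha_j|=O_p(1)$. The latter gives $\max_{i,j}|X_{ij}^*|=O_p(n^{1/8})$. The likelihood equation $\tilde{\mathbb Z}^\top(Y-\hat\mu_0)=0$ and (9) yield, uniformly in $j$,

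$$\hat W_j=n^{-1/2}X_j^{*\top}(\epsilon-e)=n^{-1/2}X_j^{*\top}\epsilon+o_p(1).$$

Given the covariates, the $\epsilon_i$ are independent. For small $s$, their log moment generating functions are

$$b(\theta_i+s)-b(\theta_i)-sb'(\theta_i)=\tfrac12w_is^2\{1+O(|s|)\}.$$

Apply Chernoff's bound to $\pm X_j^{*\top}\epsilon$ with parameter $\{\log p/(n\sigma_{jj})\}^{1/2}$, and use (11). On a covariate event of probability tending to one, uniformly in $j$,

$$\Pr\big\{|X_j^{*\top}\epsilon|>(n\sigma_{jj}\log p)^{1/2}\ \big|\ \text{covariates}\big\}\le p^{-1/2+o(1)}.$$

Since $\eta_1<1/2$, a union bound gives

$$\Pr\{M_{P_0}(\hat W)\le\tfrac32\log p\}\to1.\tag{12}$$

Hence $\sum_{j\in P_0}(|\hat W_j|^\gamma+|W_j|^\gamma)=O_p(p^{\eta_1}\log^{\gamma/2}p)=o_p(\sqrt p)$. With Step 2, this proves the first claim.

*Step 4: the maximum.* By (9), $\max_{i,j}|U_{ij}-S_{ij}|=O_p(n^{-c})$. Also $\max_{i,j}|S_{ij}|=O_p(n^\varepsilon)$ for every $\varepsilon>0$. The first two sample moments of the $S_{ij}$ are uniformly within $O_p(n^{-c})$ of $0$ and $\sigma_{jj}$. These bounds prove (1).

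By (1), (10) and Lemma 3,

$$\max_{j\notin P_0}\hat W_j^2/\check\sigma_{jj}=M_{P_0^c}(W)+o_p(1)=M(W)+o_p(1).$$

This is $a_p+O_p(1)$. By (12), the indices in $P_0$ therefore do not attain the overall maximum, with probability tending to one. ■

### C.4. Completion of the proof

Fix $t\in\mathbb R^{\Gamma'}$ and take

$$f(y)=\sum_{\gamma\in\Gamma'}\frac{t_\gamma\,y^\gamma}{n^{\gamma/2}\omega(\gamma)}.$$

Its coefficients are $O(p^{-1/2})$ by the lower bound in Lemma 1, and $\ell_1=\sum_\gamma t_\gamma\ell(\gamma)$. Applying Lemmas 1 and 4 to each monomial gives

$$t^\top T=F+o_p(1),\qquad nE\ell_1^2+\operatorname{var}Q=t^\top\mathbf Rt+o(1).\tag{13}$$

In particular, $T$ is tight. Lemmas 3 and 4 and the continuity of $\Lambda$ give

$$E\big[e^{\iota t^\top T}1\{L(\infty)-a_p\le x\}\big]=\varphi^ne^{-\operatorname{var}(Q)/2}\Lambda(x)+o(1).\tag{14}$$

The case $t=0$ shows that $L(\infty)-a_p$ is tight. Taking $x$ arbitrarily large therefore gives

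$$Ee^{\iota t^\top T}=\varphi^ne^{-\operatorname{var}(Q)/2}+o(1).\tag{15}$$

(i) By (13) and (15), $T$ converges weakly to $N(0,\mathbf R)$ if and only if $\varphi^n-\exp(-nE\ell_1^2/2)\to0$ for every $t$. Lindeberg's condition is preserved by fixed finite linear combinations, so (L) implies this convergence. Conversely, take $t$ along each coordinate axis. The Lindeberg–Feller theorem then gives (L) for each $\gamma$.

(ii) This is (14) with $t=0$.

(iii) Let $(T^*,M^*)$ be any subsequential weak limit of $(T,L(\infty)-a_p)$. By (14) and (15),

$$E\big[e^{\iota t^\top T^*}1\{M^*\le x\}\big]=Ee^{\iota t^\top T^*}\,\Pr(M^*\le x)$$

for all $t$ and $x$. Hence $T^*$ and $M^*$ are independent. ■

## References

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

D. Chen, D. Liang, and L. Feng. Asymptotic independence of the quadratic form and maximum of independent random variables with applications to high-dimensional tests. arXiv:2204.08628, 2022.

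V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, 41:2786–2819, 2013.

P. Doukhan. *Mixing: Properties and Examples*. Springer, 1994.

B. Efron and C. Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9:586–596, 1981.

L. Feng, T. Jiang, X. Li, and B. Liu. Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. *Statistica Sinica*, 34, 2024. arXiv:2205.01638.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Y. He, G. Xu, C. Wu, and W. Pan. Asymptotically independent U-statistics in high-dimensional testing. *The Annals of Statistics*, 49:154–181, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325, 1948.

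M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, pages 213–234. Wiley, 1959.

W. Pan, J. Kim, Y. Zhang, X. Shen, and P. Wei. A powerful and adaptive association test for rare variants. *Genetics*, 197:1081–1095, 2014.

H. Peng and A. Schick. Asymptotic normality of quadratic forms with random vectors of increasing dimension. *Journal of Multivariate Analysis*, 164:22–39, 2018.

L. P. R. Pimentel. Integration by parts and the KPZ two-point function. *The Annals of Probability*, 50, 2022.

X. Shen, W. Pan, and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association*, 107:223–232, 2012.

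H. Shi. A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351, 2026.

C. A. Tudor. Multidimensional Stein method and quantitative asymptotic independence. *Transactions of the American Mathematical Society*, 378, 2025.

C. Wu, G. Xu, and W. Pan. An adaptive test on high-dimensional parameters in generalized linear models. *Statistica Sinica*, 29:2163–2186, 2019.

C. Wu, G. Xu, X. Shen, and W. Pan. A regularization-based adaptive test for high-dimensional generalized linear models. *Journal of Machine Learning Research*, 21(128):1–67, 2020.

G. Xu, L. Lin, P. Wei, and W. Pan. An adaptive two-sample test for high-dimensional means. *Biometrika*, 103:609–624, 2016.

M. Xu, D. Zhang, and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244, 2014.

Y. Zhang, R. Wang, and X. Shao. Adaptive testing for high-dimensional data. arXiv:2303.08197, 2023.
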